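\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}

\newcommand{\Sd}{\mathcal S_{\mathrm{det}}}
\newcommand{\Sr}{\mathcal S_{\mathrm{rand}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{The Separation-Utility Frontier:\\ A Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu (2026) proved that, on arbitrary Polish spaces, revealed randomization replaces the deterministic separation-utility frontier by its concave closure. We give a shorter proof that starts from the definition of relative entropy. One observation about densities handles utility and separation violation together, and the law of large numbers finishes the argument. The proof needs no representation theorem for the noise, no chain rule for mutual information and no separating hyperplane, and it supplies the measurability that the original takes for granted. Two supplements also use independent copies. The first shows that the randomized region is exactly the convex hull of the deterministic region. The second gives a short proof of Xu's necessary-trade-off theorem.
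\end{abstract}

\section{Introduction}\label{sec:intro}

A fairness constraint usually costs predictive power, and one would like to know the cost before choosing a model. The constraint considered here is \textbf{separation} \cite{hardt}: once the target $Y$ is known, the prediction $U$ should say nothing more about the sensitive attribute $Z$.

\textbf{The information plane.}
Xu \cite{xu} assigns to each predictor a violation and a utility,
\[
v(U):=I(U;Z\mid Y),\qquad u(U):=I(U;Y).
\]
Deterministic predictors fill a region $\Sd$ of the $(v,u)$ plane. Predictors that use an independent random seed, and reveal it, fill a region $\Sr$. The main theorem of that paper \cite[Theorem~2.2]{xu} is
\[
\conv(\Sd)\subseteq\Sr\subseteq\cconv(\Sd),
\]
together with the resulting equality of frontiers. Our aim is a simpler proof of this statement in its full generality.

\textbf{Novelty relative to the original proof.}
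We retain the time-sharing principle that Xu uses: a randomized point is a mean of deterministic points. The savings come in proving this principle and in drawing the conclusion from it. Rather than expand the two informations by chain rules, we view each as a divergence between real and resampled data. The seed has the same law on both sides, so it is enough to freeze the seed in a density. The mean is then approximated by drawing seeds at random.

\subsection{Related Works}

Three lines of earlier work bear on the argument.

\textbf{Time-sharing on information planes.}
Convexification by an independent selector is classical. Zhao et al.\ \cite[Proposition~4.1]{zhao} use it for accuracy and invariance, and Bansal, Poudel and Scott \cite{bansal} use revealed finite selectors for rate and posterior distortion. A finite selector gives only the first inclusion above. The one proof of the whole theorem that we know is \cite[Appendix~B.2]{xu}, which obtains the second inclusion from a separating hyperplane. In a control problem, Atay, Chandrasekaran and Kostina \cite{atay} also use a separating hyperplane, followed by Carath\'eodory's theorem to reach a binary selector.

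\textbf{Relative entropy and resampling.}
We use the standard definitions of information on general alphabets \cite{gray}. Redrawing $Z$ given $Y$ is the ``fair dummy'' construction of Romano, Bates and Cand\`es \cite{romano}. Lemma~\ref{lem:freeze} is not new: it is the equal-marginal case of the chain rule for relative entropy \cite[Appendix~C.3]{dupuis}, and taking sections of a density is the usual way to treat it. We prove it in full, so that no information identity is imported.

\textbf{Means and convex hulls.}
Replacing a random seed by finitely many sampled seeds is familiar from the derandomization arguments of Ahlswede \cite{ahlswede} and Newman \cite{newman}. Rubin and Wesler \cite{rubin} showed that an integrable random vector in a convex subset of $\mathbb R^d$ has its mean in that set, whether or not the set is closed. Our first supplement proves the planar case directly. It borrows the pairing of positive and negative values from the two-point decompositions used in Skorokhod embedding \cite{obloj,pinelis}.

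\subsection{Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of the frontier theorem.}
Theorem~\ref{thm:main} is proved in Appendices~\ref{app:freeze} and~\ref{app:main}. Beyond the definitions, the proof uses the Radon--Nikodym and Fubini--Tonelli theorems, uniqueness of finite measures on a generating algebra, and the law of large numbers. Table~\ref{tab:compare} compares it with the original.

\item \textbf{The exact region.}
We sharpen the two inclusions to $\Sr=\conv(\Sd)$. Every randomized predictor is matched or beaten, at the same violation, by a mixture of two deterministic ones (Theorem~\ref{thm:exact}).

\item \textbf{A short proof of the necessary trade-off.}
We recover \cite[Theorem~2.8]{xu} by putting an independent copy of $Z$ into the seed (Theorem~\ref{thm:tradeoff}). This bypasses the conditional law matching lemma of that paper.
\end{itemize}
The first item does not depend on the other two.

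\begin{table}[ht]
\centering\small
\caption{\textbf{What becomes of each step of the original proof.}}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}cXX@{}}
\toprule
Step & In \cite[Appendix~B.2]{xu} & Here\\
\midrule
1 & Represent a standard Borel seed by a uniform variable. & Omitted. The seed space is arbitrary.\\[3pt]
2 & Invoke the chain rules for mutual and conditional mutual information, disintegration over the seed, and measurability of both coordinates. & One lemma, proved from the definition. Measurability is a by-product.\\[3pt]
3 & Encode a convex combination by a partition of $[0,1]$. & The index is the seed.\\[3pt]
4 & Derive a contradiction from a separating hyperplane. & A mean is a limit of sample averages.\\
\bottomrule
\end{tabularx}
\end{table}

\section{Methods: Resampling the Data and the Seed}\label{sec:methods}

After fixing notation, we proceed as follows.
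\textbf{Section~\ref{sub:frontier}}: the frontier theorem;
\textbf{Section~\ref{sub:exact}}: removal of the closure;
\textbf{Section~\ref{sub:tradeoff}}: the utility available under perfect separation.

\textbf{Setting and notation.}
The triple $(X,Y,Z)$ has an arbitrary law on a product $\mathcal X\times\mathcal Y\times\mathcal Z$ of Polish spaces. Deterministic predictors have the form $U=f(X,Z)$ with $f:\mathcal X\times\mathcal Z\to\mathcal Y$ measurable. Randomized predictors have the form
\[
U=(N,f_N(X,Z)).
\]
Here the \emph{seed} $N$ is independent of $(X,Y,Z)$ and has law $\mu$ on a measurable space $\mathcal N$, and $(n,x,z)\mapsto f_n(x,z)\in\mathcal Y$ is measurable. All statements and proofs remain valid if only Polish seed spaces are allowed.

For probability measures $P$ and $Q$, relative entropy is $\int p\log(p/q)$, where $p,q$ are densities with respect to a common dominating measure. We take that measure to be $P+Q$. Then $q=1-p$, and
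\begin{equation}\label{eq:D}
D(P\,\|\,Q)=\int\psi\Bigl(\frac{dP}{d(P+Q)}\Bigr)\,d(P+Q),
\qquad \psi(r):=r\log\frac r{1-r},
\end{equation}
with $\psi(0)=0$ and $\psi(1)=\infty$. Note that $\psi(r)\ge r\log r\ge-1$. Random variables written inside $D$ stand for their joint laws.

Given $(X,Y,Z,N)$, draw $Y'\sim P_Y$ and $Z'\sim P_{Z\mid Y}(\cdot\mid Y)$ independently. Then $(U,Y')$ has law $P_U\otimes P_Y$, and $(U,Y,Z')$ has law $P_{U,Y}(du,dy)\,P_{Z\mid Y}(dz\mid y)$. The definitions of mutual and conditional mutual information therefore read
\begin{equation}\label{eq:uv}
u(U)=D(U,Y\,\|\,U,Y'),\qquad v(U)=D(U,Y,Z\,\|\,U,Y,Z').
\end{equation}
The draws do not use $N$, so $N$ is independent of $W:=(X,Y,Z,Y',Z')$.

Put $s(U):=(v(U),u(U))\in[0,\infty]^2$, and abbreviate $s(f(X,Z))$ to $s(f)$. As in \cite{xu}, a predictor is \emph{admissible} when both coordinates are finite. The sets $\Sd$ and $\Sr$ consist of the points $s(U)$ of admissible deterministic and randomized predictors, respectively.

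\subsection{The Randomized Pareto Frontier}\label{sub:frontier}

For a closed set $C\subseteq\mathbb R^2_{\ge0}$, let
\[
U_C(v):=\sup\{u':(v',u')\in C,\ v'\le v\}.
\]
The randomized frontier is $U^\star_{\mathrm{rand}}:=U_{\overline{\Sr}}$. To identify it we need one property of relative entropy.

\begin{lemma}[Freezing the seed]\label{lem:freeze}
Let $(P_n)$ and $(Q_n)$ be probability kernels from a probability space $(\mathcal N,\mu)$ to a Polish space $\mathcal T$. Set $P:=\mu(dn)P_n(dt)$ and $Q:=\mu(dn)Q_n(dt)$. Then $n\mapsto D(P_n\,\|\,Q_n)$ is measurable outside a $\mu$-null set, and
\[
D(P\,\|\,Q)=\int D(P_n\,\|\,Q_n)\,\mu(dn)\qquad\text{in }[0,\infty].
\]
\end{lemma}

The proof is in Appendix~\ref{app:freeze}. Some authors define $I(U;Z\mid Y)$, for Polish-valued $U$, as the average over $y$ of $D(P_{U,Z\mid y}\,\|\,P_{U\mid y}\otimes P_{Z\mid y})$. The lemma, with $y$ in place of $n$, shows that this convention agrees with \eqref{eq:uv}.

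\begin{theorem}[Frontier theorem; Xu {\cite[Theorem~2.2]{xu}}]\label{thm:main}
For every law of $(X,Y,Z)$,
\[
\conv(\Sd)\subseteq\Sr\subseteq\cconv(\Sd),
\]
and $U^\star_{\mathrm{rand}}(v)=U_{\cconv(\Sd)}(v)$ for all $v\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It also produces the approximating mixtures: draw $k$ seeds once, and thereafter choose uniformly among the $k$ deterministic predictors that they define.

\subsection{The Exact Attainable Region}\label{sub:exact}

Theorem~\ref{thm:main} leaves open whether an infinite seed space can reach points that finite mixtures only approach. It cannot.

\begin{theorem}[No closure is needed]\label{thm:exact}
We have $\Sr=\conv(\Sd)$. Moreover, for every $(v,u)\in\Sr$, some revealed mixture of at most two admissible deterministic predictors has violation exactly $v$ and utility at least $u$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. It replaces the law of large numbers by one identity involving two independent seeds. The next example shows that the hull and its closure can differ.

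\begin{exam}[A region that is not closed]
Let $\mathcal Y=\{0,1,2,\dots\}$, let $Z$ be constant and $X$ uniform on $[0,1]$, and let $Y$ be Bernoulli$(X)$ given $X$. Every violation is zero. Write $h$ for binary entropy. Since $f(X)$ takes countably many values, it does not determine $X$, and strict concavity of $h$ gives
\[
I(f(X);Y)=\log2-\E\,h\bigl(\E[X\mid f(X)]\bigr)<\log2-\E\,h(X)=:u_0 .
\]
By uniform continuity of $h$, the utility of $\lfloor kX\rfloor$ tends to $u_0$. Constants have utility zero. Hence $\Sr=\conv(\Sd)=\{0\}\times[0,u_0)$.
\end{exam}

\subsection{What Does Perfect Separation Cost?}\label{sub:tradeoff}

Call a predictor \emph{$X$-only} if its map $f$, or each of its maps $f_n$, ignores $z$. Let $u_X^\star$ be the supremum of the utility over admissible $X$-only predictors, and $u_{XZ}^\star$ the supremum over all admissible predictors.

\begin{theorem}[Necessary trade-off; Xu {\cite[Theorem~2.8]{xu}}]\label{thm:tradeoff}
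Suppose that $X\perp Z\mid Y$ and $P_Y\otimes P_Z\ll P_{Y,Z}$. Then, over admissible predictors,
\[
\sup\{u(U):v(U)=0\}=u_X^\star .
\]
In particular, $u(U)>u_X^\star$ forces $v(U)>0$, and such a predictor exists whenever $u_{XZ}^\star>u_X^\star$.
\end{theorem}

The proof is in Appendix~\ref{app:tradeoff}. The original replaces $Z$ by a constant, which must be chosen to work for all events at once \cite[Lemma~2.7]{xu}. We use the two hypotheses as Xu does, but replace $Z$ by an independent copy. Each event can then be treated separately, and no constant has to be chosen.

\section{Conclusion}

The frontier theorem follows from two elementary facts: sections of a joint density are densities, and sample averages converge to the mean. Drawing two independent seeds determines the randomized region exactly, and redrawing the sensitive attribute determines the utility available at zero violation.

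\textbf{Open challenges.}
\emph{Attainment:} We do not characterize the laws for which $\conv(\Sd)$ is closed.
\emph{Hidden seeds:} The averaging argument requires the seed to be part of the output. Hiding it can strictly improve a related frontier \cite{bansal}, and our proof does not describe that case.

\begin{thebibliography}{99}\small

\bibitem{ahlswede} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 44:159--175, 1978.

\bibitem{atay} E.~U. Atay, V.~Chandrasekaran, and V.~Kostina. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369, 2026.

\bibitem{bansal} V.~Bansal, P.~S. Poudel, and J.~G. Scott. Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703, 2026.

\bibitem{dupuis} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

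\bibitem{gray} R.~M. Gray. \emph{Entropy and Information Theory}. Springer, second edition, 2011.

\bibitem{hardt} M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39:67--71, 1991.

\bibitem{obloj} J.~Ob{\l}\'oj. The Skorokhod embedding problem and its offspring. \emph{Probability Surveys}, 1, 2004. arXiv:math/0401114.

\bibitem{pinelis} I.~Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. \emph{Electronic Journal of Probability}, 14, 2009. arXiv:0803.2068.

\bibitem{romano} Y.~Romano, S.~Bates, and E.~J. Cand\`es. Achieving equalized odds by resampling sensitive attributes. In \emph{Advances in Neural Information Processing Systems}, 2020.

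\bibitem{rubin} H.~Rubin and O.~Wesler. A note on convexity in Euclidean $n$-space. \emph{Proc. Amer. Math. Soc.}, 9:522--523, 1958.

\bibitem{xu} S.~Xu. Separation-utility Pareto frontier: An information-theoretic characterization. arXiv:2602.04408, 2026.

\bibitem{zhao} H.~Zhao, C.~Dan, B.~Aragam, T.~S. Jaakkola, G.~J. Gordon, and P.~Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. \emph{Journal of Machine Learning Research}, 23, 2022.

\end{thebibliography}

\appendix

\section{Appendix to Section~\ref{sec:methods}}

\subsection{Proof of Lemma~\ref{lem:freeze}}\label{app:freeze}

\begin{proof}
Let $p:=dP/d(P+Q)$, with values in $[0,1]$, and let $M_n:=P_n+Q_n$. For a Borel set $B\subseteq\mathcal T$, the two functions of $n$
\[
P_n(B)\qquad\text{and}\qquad\int_Bp(n,t)\,M_n(dt)
\]
have the same $\mu$-integral $P(A\times B)$ over every measurable set $A$, so they agree almost everywhere. Letting $B$ run through a countable generating algebra, we get $p(n,\cdot)=dP_n/dM_n$ outside a single null set. By \eqref{eq:D} and Tonelli's theorem, which applies because $\psi\ge-1$ and the measures are finite,
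\[
D(P\,\|\,Q)=\int\Bigl[\int\psi(p(n,t))\,M_n(dt)\Bigr]\mu(dn).
\]
The bracket is measurable in $n$, and by \eqref{eq:D} it equals $D(P_n\,\|\,Q_n)$ outside that null set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $U=(N,f_N(X,Z))$. Each of the four tuples in \eqref{eq:uv} has the form $(N,g(N,W))$, where $g(n,W)$ is the corresponding Polish-valued tuple for the deterministic predictor $f_n$. Since $N\perp W$, its law is $\mu(dn)\,P_{g(n,W)}(dt)$. Lemma~\ref{lem:freeze} thus applies to both coordinates and gives
\begin{equation}\label{eq:mean}
s(U)=\int s(f_n)\,\mu(dn).
\end{equation}

Taking $\mathcal N$ finite in \eqref{eq:mean} produces every convex combination of points of $\Sd$. This is the first inclusion.

If $U$ is admissible, then by \eqref{eq:mean} the nonnegative vector $s(f_n)$ is $\mu$-integrable. In particular it is finite, and so lies in $\Sd$, for almost every $n$. For independent seeds $N_1,N_2,\dots$ with law $\mu$, the law of large numbers gives, almost surely,
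\[
\conv(\Sd)\ \ni\ \frac1k\sum_{i=1}^k s(f_{N_i})\ \longrightarrow\ s(U),
\]
where $s(f_{N_i})$ denotes the value of $n\mapsto s(f_n)$ at $N_i$. This is the second inclusion. Hence $\overline{\Sr}=\cconv(\Sd)$, and equal sets have equal frontiers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
Let $(v,u)\in\Sr$ and $S:=\Sd-(v,u)$. By \eqref{eq:mean}, there is an integrable random vector $(A,B)$ with mean zero that lies in $S$ almost surely. A \emph{chord} is a segment with endpoints in $S$, possibly equal. It suffices to find a chord through a point $(0,b_+)$ with $b_+\ge0$, and a chord through a point $(0,b_-)$ with $b_-\le0$. Indeed, by \eqref{eq:mean} the first chord yields the required mixture of two predictors. The two chords together give $0\in\conv(S)$, so $\Sr\subseteq\conv(\Sd)$, and Theorem~\ref{thm:main} has the reverse inclusion.

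If $A=0$ almost surely, one-point chords suffice, because $\E B=0$ forces both $\{B\ge0\}$ and $\{B\le0\}$ to have positive probability.

Otherwise $c:=\E[A\one_{A>0}]=-\E[A\one_{A\le0}]$ is positive. Let $(A',B')$ be an independent copy of $(A,B)$. The event $G:=\{A>0\ge A'\}$ has positive probability. On $G$, the chord from $(A,B)$ to $(A',B')$ meets the vertical axis at height
\[
\frac{AB'-A'B}{A-A'} .
\]
The denominator is positive. By independence, the numerator is integrable and
\[
\E\bigl[(AB'-A'B)\one_G\bigr]=c\,\E[B\one_{A\le0}]+c\,\E[B\one_{A>0}]=c\,\E B=0 .
\]
So the height is nonnegative on a subset of $G$ of positive probability, and nonpositive on a subset of $G$ of positive probability. This provides both chords.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

\begin{proof}
Relative entropy vanishes exactly for equal laws, so by \eqref{eq:uv} the condition $v(U)=0$ means $U\perp Z\mid Y$. Since $(X,N)\perp Z\mid Y$, every $X$-only predictor satisfies it.

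Conversely, suppose $v(U)=0$. Write $U=F(X,Z,N)$ with $F(x,z,n):=(n,f_n(x,z))$, using a constant seed in the deterministic case. Draw $Z^\circ\sim P_Z$ independently of $(X,Y,Z,N)$, and set $U^\circ:=F(X,Z^\circ,N)$. Then $(Z^\circ,U^\circ)$ is an $X$-only predictor with seed $(Z^\circ,N)$. We show that it has the same utility as $U$.

Fix a measurable set $A$, and put
\[
k(y,z):=\iint\one_A(F(x,z,n))\,P_{X\mid Y}(dx\mid y)\,\mu(dn),
\qquad \ell(Y):=\PP(U\in A\mid Y).
\]
The conditional law of $(X,N)$ is $P_{X\mid Y}(\cdot\mid Y)\otimes\mu$, whether we condition on $(Y,Z)$ or on $(Y,Z^\circ)$. Therefore
\[
k(Y,Z)=\PP(U\in A\mid Y,Z)=\ell(Y),
\qquad
k(Y,Z^\circ)=\PP(U^\circ\in A\mid Y,Z^\circ).
\]
The first identity says that $k(y,z)=\ell(y)$ almost everywhere for $P_{Y,Z}$. By absolute continuity the same holds for $P_Y\otimes P_Z$, which is the law of $(Y,Z^\circ)$. Thus $\PP(U^\circ\in A\mid Y,Z^\circ)=\ell(Y)$ almost surely. Integrating over $\{Y\in B,\ Z^\circ\in C\}$, for measurable sets $B$ and $C$, gives
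\[
\PP(Z^\circ\in C,\ U^\circ\in A,\ Y\in B)=P_Z(C)\,\PP(U\in A,\ Y\in B).
\]
Hence $(Z^\circ,U^\circ,Y)$ has law $P_Z\otimes P_{U,Y}$. A common product factor leaves the density in \eqref{eq:D} unchanged, so
\[
u\bigl((Z^\circ,U^\circ)\bigr)=D(P_Z\otimes P_{U,Y}\,\|\,P_Z\otimes P_U\otimes P_Y)=u(U).
\]
Perfectly separated predictors and $X$-only predictors therefore attain the same utilities, which proves the equality of suprema. The remaining assertions follow from that equality and the definition of $u_{XZ}^\star$.
\end{proof}

\end{document}
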